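# A short proof of finite termination for the Lipschitz decomposition method for MINLPs

Claude

*Autonomous unpublished manuscript*

**Abstract** Schmidt, Sirvent, and Wollner proposed a decomposition method for bounded mixed-integer problems with univariate Lipschitz continuous equality constraints. Their main theorem assumes exact function evaluations and known Lipschitz constants. It states that the method finitely terminates with an approximate global optimum or a correct indication of infeasibility. We derive this theorem from one chain of inequalities, which shows that each new sampling point keeps a fixed distance from all earlier ones. The proof needs neither the area computations of the original proof nor the count over generations of shrinking intervals used in the shorter known one. It also yields an iteration bound that is linear in the inverse tolerance, and an example shows that this order cannot be improved for the method.

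**Keywords** Mixed-integer nonlinear optimization · Lipschitz optimization · Decomposition methods · Finite termination

**Mathematics Subject Classification** 90C11 · 90C26 · 90C30

## 1 Introduction

Constraints of mixed-integer nonlinear problems (MINLPs) may come from simulations or differential equations, so that little is known about them beyond function values and a Lipschitz constant. This information already suffices to enclose the graph of a univariate function in a chain of quadrilaterals, an idea that goes back to saw-tooth methods such as [4]. Schmidt, Sirvent, and Wollner [5] combine such enclosures with mixed-integer linear master problems and refine them adaptively. Their main result [5, Theorem 1] is that this method is correct and finite if evaluations are exact and global Lipschitz constants are known.

We are aware of two proofs. The first shows that each refinement removes a fixed amount of area from an enclosure [5, Lemma 4]. The second, which is the simplest one we know, is given for inexact evaluations in [5, Theorem 2] and also covers the exact case. It observes that short intervals are never split and that splitting shrinks intervals geometrically. Grübel et al. [3, Theorems 3.6 and 3.7] carry out this contraction argument in detail for a multivariate variant of the method.

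The contribution of this paper is a proof that does not follow the shrinking of anything. We look at a single refinement and show that the new sampling point is far from all old ones. A bounded interval has room for only finitely many such points. The resulting bound is linear in $1/\varepsilon$, where $\varepsilon$ is the feasibility tolerance.

Counting separated points is a standard device in Lipschitz optimization. It is used for the Piyavskii–Shubert algorithm in [1] and for methods that cut off a ball around each infeasible master solution in [2, Sect. 4.1]; see also [6]. These arguments count the solutions of the relaxed problems. This does not work for the method of [5], whose master problem may return the same point repeatedly. We count the solutions of the subproblems instead. That a violation requires a long interval is an observation from [5], which we reprove in a cruder form.

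Sections 2 and 3 state the problem and the algorithm. Section 4 contains the theorem, its proof, a comparison with the earlier proofs, and a lower bound. Section 5 concludes.

## 2 Problem setting

As in [5], we consider

$$
\begin{aligned}
\min_x\quad & c^\top x &&\text{(1a)}\\
\text{s.t.}\quad & Ax\ge b,\quad \underline x\le x\le \bar x,\quad x\in\mathbb R^n\times\{0,1\}^m, &&\text{(1b)}\\
& f_i(x_{i_1})=x_{i_2},\quad i\in[p]:=\{1,\dots,p\}, &&\text{(1c)}
\end{aligned}
$$

with finite bounds $\underline x,\bar x$ and feasible set $\mathcal F$. We write $x_i=(x_{i_1},x_{i_2})$ and $I_i=[\underline x_{i_1},\bar x_{i_1}]$, and we let $D_i>0$ be the length of $I_i$. A tolerance $\varepsilon>0$ is fixed throughout.

**Definition 1** A point $x$ is *$\varepsilon$-feasible* if it satisfies (1b) and $|f_i(x_{i_1})-x_{i_2}|\le\varepsilon$ for all $i\in[p]$. It is *approximate globally optimal* if, in addition, $c^\top x\le c^\top y$ for all $y\in\mathcal F$.

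The second term is not formally defined in [5]. Definition 1 spells out the guarantee obtained there, where the output is an $\varepsilon$-feasible minimizer of a relaxation of (1).

**Assumption 1** Each $f_i$ can be evaluated exactly, and a constant $L_i$ is known with $|f_i(s)-f_i(t)|\le L_i|s-t|$ for all $s,t\in I_i$.

## 3 Algorithmic framework

All constructions in this section are those of [5], in lighter notation. In iteration $k$, constraint $i$ has a finite set $\mathcal X_i^k\subset I_i$ of sampling points that contains both endpoints of $I_i$. Two consecutive sampling points $\ell<r$ define the quadrilateral

$$
Q_i(\ell,r)=\bigl\{(u,v):\ \ell\le u\le r,\ \ |v-f_i(\ell)|\le L_i(u-\ell),\ \ |v-f_i(r)|\le L_i(r-u)\bigr\}. \tag{2}
$$

Let $\Omega_i^k$ be the union of these quadrilaterals. The master problem is

$$
\min_x\ c^\top x\quad\text{s.t.}\quad \text{(1b)},\quad x_i\in\Omega_i^k,\quad i\in[p]. \tag{M$(k)$}
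$$

Given a solution $x^k$ with $x_i^k\in Q_i(\ell,r)$, the subproblem for constraint $i$ searches the middle half of $[\ell,r]$:

$$
\min_t\ \bigl\|(t,f_i(t))-x_i^k\bigr\|_2^2\quad\text{s.t.}\quad (t,f_i(t))\in Q_i(\ell,r),\quad \min\{t-\ell,\,r-t\}\ge\frac{r-\ell}{4}. \tag{S$_i(k)$}
$$

**Algorithm 1** (Decomposition method of [5])

Set $\mathcal X_i^1=\{\underline x_{i_1},\bar x_{i_1}\}$ for all $i\in[p]$. For $k=1,2,\dots$, do the following.

1. If (M$(k)$) is infeasible, report that (1) is infeasible and stop. Otherwise, let $x^k$ be a global minimizer.
2. Call $i$ *violated* if $|f_i(x^k_{i_1})-x^k_{i_2}|>\varepsilon$. If no index is violated, return $x^k$ and stop.
3. For each violated $i$, choose consecutive points $\ell<r$ of $\mathcal X_i^k$ with $x_i^k\in Q_i(\ell,r)$, compute a solution $t$ of (S$_i(k)$), and set $\mathcal X_i^{k+1}=\mathcal X_i^k\cup\{t\}$. For all other $i$, set $\mathcal X_i^{k+1}=\mathcal X_i^k$.

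## 4 Termination for known Lipschitz constants

We now prove [5, Theorem 1] with an explicit constant. No result of [5] is used.

**Theorem 1** *Under Assumption 1, Algorithm 1 is well defined and stops in an iteration*

$$
k\le K:=1+\sum_{i\in[p]}\left\lfloor\frac{8L_iD_i}{\varepsilon}\right\rfloor .
$$

*It either returns an approximate globally optimal point or correctly reports that (1) is infeasible.*

*Proof* By Lipschitz continuity, $(t,f_i(t))\in Q_i(\ell,r)$ for all $t\in[\ell,r]$. Hence each subproblem minimizes a continuous function over a nonempty compact interval, and each master problem has a compact feasible set that contains $\mathcal F$. So every step can be carried out, and either output is correct.

Suppose that Step 3 adds $t$ to $\mathcal X_i^k$, and write $(u,v)=x_i^k\in Q_i(\ell,r)$. The point $t$ lies in the middle half of $[\ell,r]$, and no point of $\mathcal X_i^k$ lies strictly between $\ell$ and $r$. Thus, for every $s\in\mathcal X_i^k$,

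$$
\varepsilon<|f_i(u)-v|\le|f_i(u)-f_i(\ell)|+|f_i(\ell)-v|\le 2L_i(r-\ell)\le 8L_i|t-s|. \tag{3}
$$

So $L_i>0$, and each new point is more than $\varepsilon/(8L_i)$ away from all earlier ones, including the endpoints of $I_i$. Therefore at most $\lfloor 8L_iD_i/\varepsilon\rfloor$ points are ever added for constraint $i$. Every iteration that does not stop adds a point for some $i$, which gives $k\le K$. □

**Remark 1** The proof allows arbitrary tie-breaking, and $t$ may be any feasible point of the subproblem. If the fraction $1/4$ in (S$_i(k)$) is replaced by $\lambda\in(0,1/2]$, the constant $8$ becomes $2/\lambda$. In either case the constant is halved by using, in the triangle inequality, the endpoint nearer to $u$ in place of $\ell$.

### 4.1 Comparison with the earlier proofs

The area proof computes the corners and areas of three quadrilaterals. A case analysis then shows that a refinement removes an area of at least $\varepsilon^2/(16L_i)$. Since the initial area is at most $L_iD_i^2/2$, this allows up to $8(L_iD_i/\varepsilon)^2$ refinements of constraint $i$.

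The contraction proof has four steps:

- (a) The height of the enclosure is bounded by a multiple of the interval length, so short intervals are never split.
- (b) Each part of a split interval has at most $3/4$ of its length.
- (c) By geometric decay, only boundedly many generations of intervals occur.
- (d) Each generation is finite, so the total number of splits is finite.

Steps (c) and (d) are compressed into one sentence in [5] and written out in [3]. For univariate constraints and the fraction $1/4$, they lead to a count of order $(L_iD_i/\varepsilon)^{\log_{4/3}2}$ per constraint, with exponent about $2.41$; cf. [3, Theorem 3.7].

The proof above retains a weak form of (a), obtained from the cone at $\ell$ alone. Steps (b)–(d) are replaced by the last inequality of (3) and the pigeonhole principle. The reason is that we read the middle-half condition as a lower bound on distances between points, whereas (b) reads it as an upper bound on lengths of intervals. The upper bound becomes useful only after it has been iterated along a chain of nested intervals. The lower bound is useful at once, so no generations, geometric sequence, or tree count are needed.

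### 4.2 Sharpness of the iteration bound

The next result shows that $K$ is optimal for Algorithm 1 up to an absolute factor whenever $L_iD_i\ge4\varepsilon$ for all $i$.

**Proposition 1** *For all positive $\varepsilon$, $L_i$, and $D_i$, $i\in[p]$, there is an instance satisfying Assumption 1 with these constants on which Algorithm 1 needs at least $1+\sum_{i\in[p]}\bigl(L_iD_i/(2\varepsilon)-1\bigr)$ iterations.*

*Proof* Let $f_i\equiv0$, for which $L_i$ is a valid Lipschitz constant. Take variables $u_i\in[0,D_i]$, $v_i\in[-L_iD_i,L_iD_i]$, and $z_i\in\{0,1\}$, and consider

$$
\min\ \sum_{i\in[p]}v_i\quad\text{s.t.}\quad \sum_{i\in[p]}z_i\le1,\qquad u_i\le D_iz_i,\quad f_i(u_i)=v_i,\quad i\in[p].
$$

The origin is feasible, so the algorithm returns a point. In every master problem, $z_i=0$ forces $u_i=0$ and hence $v_i=0$ by (2). Thus at most one $v_i$ is nonzero. Consequently, each iteration adds at most one point, and the returned point has objective value at least $-\varepsilon$.

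Let $\ell<r$ be consecutive sampling points of constraint $i$ in the final iteration. Setting $z_i=1$, $u_i=(\ell+r)/2$, $v_i=-L_i(r-\ell)/2$, and all other variables to zero gives a feasible point of the final master problem. Optimality of the returned point implies $r-\ell\le2\varepsilon/L_i$. So at least $L_iD_i/(2\varepsilon)-1$ points have been added for each $i$. □

## 5 Conclusion

For exact evaluations and known Lipschitz constants, the decomposition method of [5] terminates because its sampling points cannot come close to each other. Inequality (3) expresses this fact and gives the worst-case order of the number of iterations. We have not treated the variants for inexact evaluations and unknown Lipschitz constants [5, Theorems 2 and 3]. A natural next question is whether counting separated points also improves the bound of [3] for multivariate constraints.
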